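# One Random Deadline Suffices: A Short Proof of Time-Aware Fairness in Data Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When parties pool their data at different times, a mediator would like to reward them fairly while favoring early arrival. Chen et al. (2025) expressed this goal as eight incentive conditions and showed that two reward schemes meet all of them. They treat the schemes separately, and their proof for the second relies on several results about weighted Shapley values, including a six-case analysis. We give one short, self-contained proof for both. Each scheme pays a party its expected marginal contribution in a random order, with cooperation limited to the parties who meet a random deadline. The eight conditions then follow from one inequality and two comparisons. The proof also covers the case where an earlier arrival shortens the collaboration, which the original argument for the first scheme does not treat.

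## 1 Introduction

In collaborative machine learning, a mediator combines the datasets of several parties and rewards each according to its contribution, often through the Shapley value [1, 2]. Since that value ignores when the data arrive, it gives nobody a reason to contribute promptly. Chen et al. [3] proposed two remedies. *Time-aware reward cumulation* averages the Shapley values of successive time periods. *Time-aware data valuation* discounts the Harsanyi dividends of coalitions with late members and then takes one Shapley value. Their main result [3, Theorems 6.1 and 6.3] is that both schemes satisfy eight incentives, F1 to F8.

**Is there a single reason why both schemes work?** We show that **the two schemes are one rule, applied to two distributions of a random deadline**. A party who misses the deadline works alone, and the others cooperate as usual.

Two steps are needed. The first is to verify F1 to F8 for the deadline rule (Theorem 1). Three incentives are immediate, three follow by exchanging two parties in the random order, and two follow by advancing one party a single time step. The second is to recognize the two schemes as instances of the rule (Theorems 2 and 3), which takes a few lines each. The complete proofs are in App. B and invoke no outside result.

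## 2 Related Work

**Incentives for Early Arrival.** The setting, the incentives and both schemes are due to Chen et al. [3], whose proof is the only earlier one we know. App. A compares it with ours. Ge et al. [4] and Aziz et al. [5] study a different model, in which rewards are allocated online and depend on the order of arrival.

**Partial Cooperation.** The discounted valuation function comes from Manuel and Martín [6]. They decompose it over level sets of the parties' weights and prove that, in a superadditive game, raising a party's weight cannot lower its value. Our Eq. (8) is their decomposition written as an expectation. It is also an instance of the classical equivalence between the Möbius and level-set forms of the Choquet integral, or Lovász extension [7, 8]. Weighted sums of Shapley values over level sets appear in Tsurumi et al. [9], and the game inside the expectation in Eq. (8) is used for computing the first scheme in [3, Remark 6.2].

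**Random Orders.** The random-order description of the Shapley value goes back to Shapley [1], and exchanging two players is a standard way to compare their values. Our contribution is to put both schemes in a common random-order form, where the incentives can be checked directly and the one-step identity (7) replaces the earlier monotonicity analysis.

## 3 Problem Formulation

Let $N=\{1,\dots,n\}$ be the set of parties. Party $i$ joins at time $t_i\in\mathbb Z_{\ge0}$, and the earliest joining time is $0$. Write
$$
\boldsymbol t\triangleq(t_1,\dots,t_n),\qquad T\triangleq\max_{i\in N}t_i,\qquad N_k\triangleq\{j\in N:t_j\le k\}.
$$
We call $T$ the *horizon*. A valuation function $v$ gives each coalition $C\subseteq N$ a value $v_C$, and we abbreviate $v_{\{i\}}$ to $v_i$. A *reward scheme* maps $(v,\boldsymbol t)$ to reward values $(r_i)_{i\in N}$. We write $C\cup i$ for $C\cup\{i\}$.

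## 4 Time-Aware Incentives

The following are the conditions of [3]. Each is required for every party $i$ and, where it appears, every party $j\ne i$.

- **F1 Non-negativity.** $r_i\ge0$.
- **F2 Individual Rationality.** $r_i\ge v_i$.
- **F3 Equal-Time Symmetry.** If $t_i=t_j$ and $v_{C\cup i}=v_{C\cup j}$ for all $C\subseteq N\setminus\{i,j\}$, then $r_i=r_j$.
- **F4 Equal-Time Desirability.** If $t_i=t_j$ and $v_{C\cup i}\ge v_{C\cup j}$ for all $C\subseteq N\setminus\{i,j\}$, with strict inequality for some such $C$, then $r_i>r_j$.
- **F5 Uselessness.** If $v_{C\cup i}=v_C$ for all $C\subseteq N\setminus\{i\}$, then $r_i=0$.
- **F6 Necessity.** If $v_C=0$ whenever $\{i,j\}\not\subseteq C$, then $r_i=r_j$.

For the last two conditions, let $r_i'$ be the reward of $i$ when $t_i$ is replaced by an integer $0\le t_i'<t_i$ and all other joining times stay fixed.

- **F7 Time-based Monotonicity.** $r_i'\ge r_i$.
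- **F8 Time-based Strict Monotonicity.** If $v_{C\cup i}>v_C+v_i$ for some $C\subseteq\{j:t_j<t_i\}$, then $r_i'>r_i$.

## 5 Data Valuation and Marginal Contributions

As in [3], we assume throughout that $v$ is **non-negative** and **superadditive**: $v_C\ge0$, and $v_{B\cup C}\ge v_B+v_C$ for disjoint $B,C$. These assumptions imply $v_\emptyset=0$, as well as the monotonicity of $v$ that [3] lists separately. For $i\notin C$, the marginal contribution $m_i(C)\triangleq v_{C\cup i}-v_C$ therefore satisfies
$$
m_i(C)\ \ge\ m_i(\emptyset)=v_i\ \ge\ 0. \tag{1}
$$

For any valuation function $u$ on a set $S$ of parties, the Shapley value of $i\in S$ is
$$
\varphi_i(u,S)\triangleq\mathbb E\,[u_{P_i\cup i}-u_{P_i}], \tag{2}
$$
where $P_i$ is the set of parties preceding $i$ in a uniformly random order of $S$. This is the usual formula, since $P_i$ equals a given $C\subseteq S\setminus\{i\}$ with probability $|C|!\,(|S|-|C|-1)!/|S|!>0$. The random order is unrelated to the joining times.

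## 6 Time-Aware Reward Schemes

### 6.1 Rewards under a Random Deadline

For each horizon $T\ge0$, fix a probability distribution $w_T$ on $\{0,\dots,T\}$. Draw a *deadline* $\tau$ from $w_T$ and, independently, a uniformly random order of $N$ with predecessor sets $P_i$. Define the *partners* and the reward of party $i$ by
$$
K_i\triangleq\begin{cases}P_i\cap N_\tau&\text{if } i\in N_\tau,\\ \emptyset&\text{otherwise,}\end{cases}
\qquad\qquad r_i\triangleq\mathbb E\,[m_i(K_i)]. \tag{3}
$$

**Theorem 1.** *Suppose that*

- **W1** *$w_T(k)>0$ for all $0\le k\le T$, and*
- **W2** *the last weight $w_T(T)$ is strictly decreasing in $T$.*

*Then the rewards (3) satisfy F1 to F8.*

The proof is in App. B.1. Condition W2 gives the last party a reason to hurry, and it cannot be dropped. For two parties with $v_1=v_2=0$, $v_{\{1,2\}}=1$ and $\boldsymbol t=(0,T)$, we have $r_2=w_T(T)/2$, so F8 forces W2.

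### 6.2 Time-Aware Reward Cumulation

Let $\varphi_i^{(k)}$ be the Shapley value of $i$ in the restriction of $v$ to $N_k$ when $i\in N_k$, and let $\varphi_i^{(k)}\triangleq v_i$ otherwise.

**Theorem 2** ([3, Theorem 6.1]). *For every $\beta>0$, F1 to F8 hold for the rewards*
$$
r_i=\frac{\sum_{k=0}^T\beta^k\varphi_i^{(k)}}{\sum_{k=0}^T\beta^k}.
$$

App. B.2 identifies this scheme with (3) for $w_T(k)\propto\beta^k$.

### 6.3 Time-Aware Data Valuation

The Harsanyi dividends $d(v,A)$ are defined recursively by
$$
v_C=\sum_{A\subseteq C}d(v,A)\qquad(C\subseteq N). \tag{4}
$$
In particular, $d(v,\emptyset)=0$ and $d(v,\{j\})=v_j$. The time-aware valuation function of [3] is
$$
v_{C,\boldsymbol t}\triangleq\sum_{A\subseteq C,\ |A|\ge2}d(v,A)\min_{j\in A}e^{-\gamma t_j}+\sum_{j\in C}v_j. \tag{5}
$$

**Theorem 3** ([3, Theorem 6.3], stated there for $0<\gamma\le1$). *For every $\gamma>0$, the function $v_{(\cdot,\boldsymbol t)}$ is superadditive, and F1 to F8 hold for the rewards $r_i=\varphi_i(v_{(\cdot,\boldsymbol t)},N)$.*

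App. B.3 identifies this scheme with (3) for a geometric deadline capped at $T$.

## 7 Conclusion

Both schemes of Chen et al. pay expected marginal contributions under a random deadline, and their guarantees use only two properties of its distribution. A mediator can therefore choose any other time weights satisfying W1 and W2 and keep all eight incentives.

## Appendix A: Key Differences with Chen et al. [3]

**Ingredients.** The proof in [3, App. F] starts from five lemmas on the Shapley value, three of them quoted. It shows that each modified valuation function inherits properties of $v$ and checks the eight incentives once per scheme. For the second scheme it also imports the level-set decomposition and Propositions 4.1, 4.2 and 5.1 of [6]. It obtains F8 by going inside the proof of Proposition 4.2 and strengthening the inequalities in its six cases. Here the incentives are checked once, from (1) and (3), and the decomposition is derived in one display.

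**The Horizon.** For reward cumulation, the proof of F7 and F8 in [3] uses the same horizon and weights before and after a party moves. Both change when the unique last party moves. In the two-party game of Sec. 6.1 with $\beta=1$, moving from $\boldsymbol t=(0,2)$ to $(0,1)$ raises $r_2$ from $1/6$ to $1/4$, whereas keeping the old weights would give $1/3$. The theorem remains true, and W2 handles this case below.

## Appendix B: Proofs of Theorems

### B.1 Proof of Theorem 1

**F1 Non-negativity, F2 Individual Rationality, F5 Uselessness.** Taking expectations in (1) gives $r_i\ge v_i\ge0$. Under the hypothesis of F5, $m_i$ vanishes identically, so $r_i=0$.

**F3 Symmetry, F4 Desirability, F6 Necessity.** Exchange $i$ and $j$ in the random order, keep the deadline, and let $\widetilde K_j$ be the resulting partner set of $j$. The new order is still uniform and independent of $\tau$, so
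$$
r_i-r_j=\mathbb E\,[\Delta],\qquad\text{where }\ \Delta\triangleq m_i(K_i)-m_j(\widetilde K_j).
$$
Put $D\triangleq K_i\setminus\{j\}\subseteq N\setminus\{i,j\}$. Whenever $i$ and $j$ both meet the deadline or both miss it, the pair $(K_i,\widetilde K_j)$ is either $(D,D)$ or $(D\cup j,\,D\cup i)$. Either way,
$$
\Delta=v_{D\cup i}-v_{D\cup j}. \tag{6}
$$

If $t_i=t_j$, then (6) holds on every outcome, which gives F3. It also gives F4, because $D$ equals any prescribed $C\subseteq N\setminus\{i,j\}$ on the event $\{\tau=T,\ P_i=C\}$, and this event has positive probability by W1.

Under the hypothesis of F6, the right side of (6) is zero. On the remaining outcomes exactly one of $i,j$ meets the deadline, so $j\notin K_i$ and $i\notin\widetilde K_j$. None of the four coalitions in the definition of $\Delta$ then contains both parties, and again $\Delta=0$. Hence $r_i=r_j$.

**F7 Monotonicity, F8 Strict Monotonicity.** It suffices to treat $t_i'=t_i-1$. A longer move is a sequence of such steps, with F7 applied to each and F8 to the first. Let $Q\triangleq\{j\in P_i:t_j<t_i\}$. We claim that
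$$
r_i'-r_i=\kappa\;\mathbb E\,[m_i(Q)-v_i]\qquad\text{for some }\kappa>0. \tag{7}
$$

- *The horizon is unchanged.* Use the same order and deadline before and after the move. Since $i\notin P_i$, the set $P_i\cap N_\tau$ is unaffected. Thus $K_i$ can change only when $\tau=t_i-1$, where it goes from $\emptyset$ to $Q$. As $Q$ is independent of $\tau$, (7) holds with $\kappa=w_T(t_i-1)$, which is positive by W1.

- *The horizon changes.* Then $i$ was the only party joining at time $T$, so $Q=P_i$ and the new horizon is $T-1$. Both before and after the move, $K_i$ equals $Q$ if the deadline takes its last possible value and is empty otherwise. So (7) holds with $\kappa=w_{T-1}(T-1)-w_T(T)$, which is positive by W2.

By (1), the quantity $m_i(Q)-v_i$ is never negative, which gives F7. If $C$ is a coalition as in F8, then on the event $\{P_i=C\}$ we have $Q=C$ and $m_i(Q)>v_i$. This event has positive probability, which gives F8. ∎

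### B.2 Proof of Theorem 2

Take $w_T(k)=\beta^k/\sum_{\ell=0}^T\beta^\ell$. These weights are positive, and $w_T(T)=1/\sum_{\ell=0}^T\beta^{-\ell}$ is strictly decreasing in $T$, so W1 and W2 hold.

A uniformly random order of $N$ induces a uniformly random order of $N_k$. By (2), this gives $\mathbb E\,[m_i(K_i)\mid\tau=k]=\varphi_i^{(k)}$ for $i\in N_k$. For $i\notin N_k$, both sides equal $v_i$. Averaging over $k$ shows that the rewards are those of (3), and Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

Take $w_T(k)=e^{-\gamma k}-e^{-\gamma(k+1)}$ for $k<T$ and $w_T(T)=e^{-\gamma T}$. Then W1 and W2 hold, and $\Pr(\tau\ge k)=e^{-\gamma k}$ for $0\le k\le T$. For every nonempty $A\subseteq N$,
$$
\min_{j\in A}e^{-\gamma t_j}=\Pr\Big(\tau\ge\max_{j\in A}t_j\Big)=\Pr(A\subseteq N_\tau).
$$
Substituting this into (5) and applying (4) to $C\cap N_\tau$ yields
$$
v_{C,\boldsymbol t}
=\mathbb E\Big[\sum_{A\subseteq C\cap N_\tau,\ |A|\ge2}d(v,A)+\sum_{j\in C}v_j\Big]
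=\mathbb E\Big[\,v_{C\cap N_\tau}+\sum_{j\in C\setminus N_\tau}v_j\Big]. \tag{8}
$$
For each $\tau$, the last bracket is a superadditive function of $C$ plus an additive one. Hence $v_{(\cdot,\boldsymbol t)}$ is superadditive.

When $C$ grows from $P_i$ to $P_i\cup i$, that bracket increases by $m_i(P_i\cap N_\tau)$ if $i\in N_\tau$, and by $v_i$ otherwise. In both cases the increase is $m_i(K_i)$. Thus (2) gives $\varphi_i(v_{(\cdot,\boldsymbol t)},N)=\mathbb E\,[m_i(K_i)]$, and Theorem 1 applies. ∎
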